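# Tight Worst-Case Bounds on State Constraint Violation in Relaxed Barrier Function Based Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the known constraint violation bound for relaxed logarithmic barrier function based MPC can be improved. We consider state constraints in the scheme of Feller and Ebenbauer with quadratic relaxation, Riccati terminal cost and exact minimization. The worst case is taken over all linear plants and initial states that admit a plan with a fixed constraint margin and a cost at most $\alpha$ above the unconstrained optimum. For a fixed horizon $N\ge2$ and barrier weight $\varepsilon\to0$, the largest relaxation parameter that excludes closed-loop violations is of exact order $\varepsilon^{N-1}$. The known sufficient value is $\exp(-(1+o(1))\alpha/\varepsilon)$, and we show that it becomes necessary when $N\varepsilon/\alpha\to\infty$. The worst-case plants depend on the tuning and have at most $N^2+1$ states. For $N\ge3$, the construction also gives the order of curvature that any smooth convex penalty needs in this scheme.

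## I. Introduction

Model predictive control (MPC) computes a feedback by planning over a finite horizon, applying the first input, and planning again. In barrier function based MPC [3], the constraints of the planning problem are moved into its cost. Feller and Ebenbauer [1] use relaxed barriers [4], in which the logarithm is continued by a penalty once the slack falls below a parameter $\delta$. They obtain globally stabilizing controllers from smooth unconstrained problems. The approach has since been extended to anytime iterations [2] and hard input constraints [6], and it is used on legged robots [5].

The price of the relaxation is that constraints can be violated. The guarantee in [1, Lemma 4 and Theorem 6] bounds the barrier term along the closed loop by the initial excess cost $\alpha$. To exclude violations with barrier weight $\varepsilon$, this requires $\delta$ of order $e^{-\alpha/\varepsilon}$, while the curvature of the barrier is $\varepsilon/\delta^2$. Finding less conservative bounds is posed as an open problem in [1]. The later bound [2, Theorem 2] has the same form, and we know of no lower bound.

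One might expect a far better answer. Soft constraints are usually tuned by comparing the slope of the penalty with the Lagrange multipliers [7], and a strictly feasible plan bounds these multipliers by Slater's argument. For a single optimization, $\delta$ of order $\varepsilon/\alpha$ is indeed enough.

We show that this reasoning fails in closed loop, because every new optimization can use up most of the slack left by the previous one. The relevant quantity is an upper Riemann sum of the slope of the penalty, with one term for each revision of the plan. It yields a new violation bound (Section IV-A), and we construct plants that nearly attain it (Section IV-B). For state constraints in the scheme of [1, Theorem 5], with a fixed initial margin, the worst-case threshold satisfies

$$\ln\frac1{\delta^*}=(1+o(1))\,(N-1)\ln\Big(1+\frac{\alpha}{(N-1)\varepsilon}\Big)$$

as $\alpha/\varepsilon\to\infty$, uniformly in $N\ge2$. Moreover, the constant in [1, Lemma 4] cannot be lowered (Section IV-C). Section IV-D treats other penalties. Section IV-E shows that the worst-case plants have to depend on the tuning.

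The upper bound refines the telescoping argument of [1] by Bregman distances [8]. The construction borrows an idea known from the quantum Zeno effect and from products of projections [9]: successive minimizations along slowly turning directions can travel far while losing little energy.

Throughout, $C^i$ is the $i$-th row of $C$, $\|x\|_P^2=x^\top Px$, and $\mathbb 1$ is the vector of ones. Predictions are written $x_k,u_k$, and closed-loop quantities $x(t),u(t)$. Results of [1] and [2] are numbered as in the arXiv versions.

## II. Problem Setup

Consider a stabilizable system $x(t+1)=Ax(t)+Bu(t)$ with weights $Q,R\succ0$ and compact constraint sets

$$\mathcal X=\{x:C_{\rm x}x\le\mathbb 1\},\qquad \mathcal U=\{u:C_{\rm u}u\le\mathbb 1\}.$$

These data, together with $x(0)$, are called a *problem*.

**Assumption 1.** The penalty $\psi:\mathbb R\to[0,\infty)$ is convex and differentiable, $\psi(0)=0$, and $\psi'$ is Lipschitz with constant $L>0$.

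This assumption is in force throughout. It implies $\psi'(0)=0$ and $\psi(s)\le Ls^2/2$. For a horizon $N\ge2$ we put $M:=N-1$ and

$$\hat\ell(x,u)=\|x\|_Q^2+\|u\|_R^2+\sum_i\psi(C_{\rm x}^ix)+\sum_j\psi(C_{\rm u}^ju),$$

$$\hat J_N(\boldsymbol u,x)=\sum_{k=0}^{N-1}\hat\ell(x_k,u_k)+\|x_N\|_P^2,\qquad x_0=x .$$

Here $\|x\|_P^2$ is the optimal infinite-horizon LQR cost for the weights $Q+\frac L2C_{\rm x}^\top C_{\rm x}$ and $R+\frac L2C_{\rm u}^\top C_{\rm u}$, and $K$ is the corresponding gain. The controller applies the first input of the minimizer. The minimum is denoted by $\hat J_N^*(x)$, and $P_{\rm uc}\preceq P$ is the LQR cost matrix for $Q,R$.

The *barrier scheme* is the case $L=\varepsilon/\delta^2$ with

$$\psi(s)=\varepsilon\big(\hat B(1-s)-s\big),\qquad \hat B(z)=\begin{cases}-\ln z,&z>\delta,\\ \frac12\big[(z/\delta-2)^2-1\big]-\ln\delta,&z\le\delta,\end{cases}$$

where $\varepsilon>0$ and $0<\delta\le1$. This is the globally stabilizing scheme of [1, Theorem 5] with gradient recentering. Its slope is

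$$\psi'(s)=\frac{\varepsilon}{1-s}-\varepsilon\quad(s\le1-\delta),\qquad \psi'(s)=\varepsilon\,\frac{s-1+2\delta}{\delta^2}-\varepsilon\quad(s\ge1-\delta).\tag{1}$$

For this scheme, [1, Lemma 4] states that

$$\sum_i\psi(C_{\rm x}^ix(t))\le\hat\alpha:=\hat J_N^*(x(0))-\|x(0)\|_{P_{\rm uc}}^2\qquad\text{for all }t\ge0.\tag{2}$$

**Definition 1.** Let $0<\kappa<1$ and $\alpha>0$. A problem belongs to $\mathcal P_N(\kappa,\alpha)$ if there is a *reference plan* $\boldsymbol u$ from $x(0)$ with $x_k\in\kappa\mathcal X$ and $u_k\in\kappa\,\mathcal U$ for $k<N$, with $x_N=0$, and with

$$\hat J_N(\boldsymbol u,x(0))-\|x(0)\|^2_{P_{\rm uc}}\le\alpha .$$

A penalty is *safe* for this class if $x(t)\in\mathcal X$ for all $t\ge0$ and all problems in the class.

Thus $\hat\alpha\le\alpha$ and $x(0)\in\kappa\mathcal X_N$, where $\mathcal X_N$ is the set of states that can be steered to zero admissibly in $N$ steps. This is the set used in [1, Theorem 7]. For the barrier scheme we take $\delta\le1-\kappa$, so that the class does not depend on $\delta$.

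## III. Preliminary Results

**Definition 2.** For $v\ge\kappa$, let

$$E_M(\kappa,v)=\psi(\kappa)+\min_{\kappa=w_0\le\dots\le w_M=v}\ \sum_{j=1}^M\psi'(w_j)(w_j-w_{j-1}).$$

The quantity $E_1(\kappa,v)$ is governed by the slope $\psi'(v)$. As $M\to\infty$, $E_M(\kappa,v)$ decreases to the value $\psi(v)$ that appears in (2). We also need the Bregman distance

$$D(a,b)=\psi(a)-\psi(b)+\psi'(b)(b-a)=\int_a^b\big(\psi'(b)-\psi'(s)\big)\,ds\ \ge0 .$$

**Lemma 1.** Let $m\le M$, and let $w_0,\dots,w_m$ be real numbers with $w_0\le\kappa\le v\le w_m$. Then

$$\psi(w_m)+\sum_{j=1}^mD(w_{j-1},w_j)\ge E_M(\kappa,v).$$

*Proof.* Put $\tilde w_j=\min\{v,\max\{\kappa,w_0,\dots,w_j\}\}$. This sequence is nondecreasing from $\kappa$ to $v$. If $\tilde w_{j-1}<\tilde w_j$, then $[\tilde w_{j-1},\tilde w_j]\subseteq[w_{j-1},w_j]$. The integral formula therefore gives $D(\tilde w_{j-1},\tilde w_j)\le D(w_{j-1},w_j)$ for every $j$. Also $\psi(v)\le\psi(w_m)$. Finally, telescoping gives

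$$\psi(v)+\sum_jD(\tilde w_{j-1},\tilde w_j)=\psi(\kappa)+\sum_j\psi'(\tilde w_j)(\tilde w_j-\tilde w_{j-1}).$$

If $m<M$, repeat the last node. ∎

**Lemma 2.** For the barrier scheme, let $r=((1-\kappa)/\delta)^{1/M}$. Then $E_M(\kappa,1-\delta)>\varepsilon\big(M(r-1)-1\big)$.

*Proof.* With $s_j=1-w_j$, formula (1) turns the sum in Definition 2 into

$$\varepsilon\sum_j(s_{j-1}/s_j-1)-\varepsilon(1-\kappa-\delta).$$

The ratios have product $r^M$, so their sum is at least $Mr$. ∎

## IV. Main Results

### A. A Horizon Dependent Violation Bound

**Theorem 1.** Consider a problem in $\mathcal P_N(\kappa,\alpha)$, a row $c$ of $C_{\rm x}$, and $v>\kappa$.

(a) If the optimal plan at time zero has $cx_k^*\ge v$ for some $k<N$, then $E_1(\kappa,v)\le\alpha$.

(b) If $cx(\tau)\ge v$ for some $\tau$, then $\psi(v)\le\alpha$. If in addition $2\alpha\le L\kappa^2$, then $E_M(\kappa,v)\le\alpha$.

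*Proof.* Fix $x$ and $k<N$. As a function of the inputs, $\hat J_N$ is the sum of $\psi(cx_k)$ and a differentiable convex function, and its gradient vanishes at the minimizer. Hence every plan $\bar{\boldsymbol u}$ satisfies

$$\hat J_N(\bar{\boldsymbol u},x)-\hat J_N^*(x)\ge D(c\bar x_k,cx_k^*).\tag{3}$$

Apply (3) to the reference plan and use $\hat J_N^*(x)\ge\|x\|_{P_{\rm uc}}^2+\psi(cx_k^*)$. Lemma 1 with one step gives (a).

For (b), let $\bar{\boldsymbol u}(0)$ be the reference plan. Let $\bar{\boldsymbol u}(t+1)$ be the optimal plan of time $t$, shifted and extended by $Kx_N^*$. The Riccati equation and $\psi(s)\le Ls^2/2$ give

$$\hat J_N(\bar{\boldsymbol u}(t+1),x(t+1))\le\hat J_N^*(x(t))-\hat\ell(x(t),u(t)).\tag{4}$$

Put $d_t=\hat J_N(\bar{\boldsymbol u}(t),x(t))-\hat J_N^*(x(t))\ge0$. The quadratic part of the closed-loop cost is at least $\|x(0)\|^2_{P_{\rm uc}}$, so summing (4) yields

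$$\psi(cx(\tau))+\sum_{t\ge0}d_t\le\alpha.\tag{5}$$

This proves the first claim.

Since $cx(0)\le\kappa$, we have $\tau\ge1$. Let $m=\min\{\tau,M\}$ and $t_0=\tau-m$. Let $w_0$ be the value of $cx$ that $\bar{\boldsymbol u}(t_0)$ predicts for time $\tau$. For $j=1,\dots,m$, let $w_j$ be the value predicted by the optimal plan of time $t_0+j-1$. Then $w_m=cx(\tau)$. Shifting a plan does not change its prediction for time $\tau$, so (3) gives $d_{t_0+j-1}\ge D(w_{j-1},w_j)$. By (5) and Lemma 1, it remains to show $w_0\le\kappa$.

If $t_0=0$, this holds by Definition 1. Otherwise $w_0=cx_N^*$ for the optimal plan of time $t_0-1$. Consider the trajectory that follows the closed loop until time $t_0-1$, then this plan, and then the feedback $K$. Its cost with weights $Q,R$ is at least $\|x(0)\|^2_{P_{\rm uc}}$, and the terminal cost contains the further term $\frac L2w_0^2$. Therefore

$$\|x(0)\|^2_{P_{\rm uc}}+\tfrac L2w_0^2\le\sum_{t<t_0-1}\hat\ell(x(t),u(t))+\hat J_N^*(x(t_0-1))\le\hat J_N(\bar{\boldsymbol u}(0),x(0)).$$

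Hence $w_0^2\le2\alpha/L\le\kappa^2$. ∎

### B. Construction of Worst-Case Plants

We now start from a Riemann sum and build a plant whose closed loop realizes it.

**Theorem 2.** Let $1\le m\le M$, let $\kappa=w_0\le\dots\le w_m$, and let $0<\omega<1$. Put

$$g=\frac1\omega\sqrt{\frac{2\alpha}L},\qquad h=g\,|\psi'(-g)|,\qquad e_j=\psi'(w_j)(w_j-w_{j-1})+h .$$

If $m=1$, one may take $g=h=0$ instead. Suppose that

$$\psi(\kappa)+\frac{\|e\|_1+\|e\|_2}{(1-\omega)^2}<\alpha.\tag{6}$$

Then, for every $v<w_m$, there is a problem in $\mathcal P_N(\kappa,\alpha)$ whose closed loop satisfies $C_{\rm x}^1x(M)>v$. Its plant is controllable and has at most $N^2+1$ states, $A^N=0$, and the zero input is a reference plan.

*Proof.* In parts i)–iii) we allow a semidefinite $Q$ and unbounded constraint sets. Part iv) removes these degeneracies.

*i) The plant.* The plant is a conveyor with positions $0,\dots,M$. Position $j$ holds an item $p^j=(y^j,z^j)\in\mathbb R^2$. An input $a\in\mathbb R^2$ feeds the conveyor. For $j=1,\dots,m$, a station with scalar input $u^j$ moves the passing item in a direction $b_j\in\mathbb R^2$, to be chosen later. Each station also feeds a delay line $q^{j,1},\dots,q^{j,M}$. The dynamics are

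$$(p^0)^+=a,\qquad (p^j)^+=p^{j-1}+b_ju^j,\qquad (q^{j,1})^+=u^j,\qquad (q^{j,k+1})^+=q^{j,k},$$

where the term $b_ju^j$ is absent for $j>m$.

There are $2N+mM\le N^2+1$ states, and $A^N=0$. In $N$ steps, the inputs $u^j$ can fill the delay lines arbitrarily, and $a$ can then be chosen to give the items any values. So the plant is controllable.

The constraints are $z^M\le1$, which is the first row, and $-gq^{j,M}\le1$ for each $j$. We take $\|x\|_Q^2=(y^M)^2$ and $R=\rho I$. Put $\bar e_j=(e_j+2\rho)/(1-\omega)$. By (6), we can choose $\rho>0$ so small that

$$\psi(\kappa)+\frac{\|\bar e\|_1}{1-\omega}+\|\bar e\|_2<\alpha.\tag{7}$$

Initially $p^0=(y_0,\kappa)$, and all other states are zero.

*ii) The optimization problems.* An item is charged once, on arrival at position $M$. Within the horizon this charge is $f(y,z)=y^2+\psi(z)$.

A station input $u$ at prediction step $k$ reaches the end of its delay line at step $k+N-1$. For $k=0$ this is within the horizon, and the input costs $\rho u^2+\psi(-gu)$. For $k\ge1$ it is covered by the terminal cost, and the input costs $\Lambda u^2$ with $\Lambda=\rho+Lg^2/2$. If $m\ge2$, then $\Lambda\ge\alpha/\omega^2$.

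Write the terminal cost as a minimum over an infinite input sequence. Every input component at every step acts on exactly one item. Apart from constants due to past inputs, the objective therefore splits into one nonnegative objective per item. Zero inputs are uniquely optimal for the items that are zero, so only the initial item is ever acted on.

At time $j-1$, where $j\le m$, this item has some value $p$ and is about to pass station $j$. The controller then solves

$$\min_{u^j,\dots,u^m}\ \psi(-gu^j)+\rho(u^j)^2+\Lambda\sum_{i>j}(u^i)^2+f\Big(p+\sum_{i\ge j}b_iu^i\Big).\tag{8}$$

*iii) The directions.* We choose points $p_j=(y_j,z_j)$ and set $b_j=p_j-p_{j-1}$, in such a way that the solution of (8) at $p=p_{j-1}$ has $u^j=1$. Put

$$z_j=\max\Big\{\kappa,\frac{w_j-\omega w_m}{1-\omega}\Big\},\qquad y_m=\sqrt{\|\bar e\|_2/2}.$$

Then $z_0=\kappa$, $z_m=w_m$, $z_j\le w_j$, and

$$0\le z_j-z_{j-1}\le\frac{w_j-w_{j-1}}{1-\omega}.$$

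If $z_j>z_{j-1}$, then also $z_j+\omega(z_m-z_j)=w_j$.

We define $y_{m-1},\dots,y_0$ in this order, maintaining $y_j\ge\dots\ge y_m$ and

$$y_j^2\le y_m^2+\sum_{i>j}\Big(\frac{\bar e_i}{1-\omega}+\frac{\bar e_i^2}{4y_m^2}\Big).\tag{9}$$

By convexity, $\psi(z_j)\le\psi(w_j)\le\psi(\kappa)+\sum_{i\le j}\bar e_i$. Since $y_m^2+\|\bar e\|_2^2/(4y_m^2)=\|\bar e\|_2$, inequalities (7) and (9) imply $f(p_j)<\alpha$.

Suppose that $p_j,\dots,p_m$ are defined, where $j\ge1$. Let $(u^i)_{i>j}$ minimize

$$\Lambda\sum_{i>j}(u^i)^2+f\Big(p_j+\sum_{i>j}b_iu^i\Big),$$

and let $(Y,Z)$ be the resulting argument of $f$. For $j=m$ this is simply $p_m$. Comparison with zero inputs gives $\Lambda(u^i)^2\le f(p_j)<\alpha$, so $|u^i|\le\omega$. Consequently,

$$Y\ge y_j-\omega(y_j-y_m)\ge\max\{y_m,(1-\omega)y_j\},\qquad Z\le z_j+\omega(z_m-z_j).\tag{10}$$

We also have $Z\ge0$. Otherwise $\psi'(Z)\le0$, and the optimality conditions

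$$2\Lambda u^i=2Y(y_{i-1}-y_i)-\psi'(Z)(z_i-z_{i-1})$$

would give $u^i\ge0$ for all $i>j$, and hence $Z\ge z_j>0$.

Now define $y_{j-1}$ by

$$2Y(y_{j-1}-y_j)=\psi'(Z)(z_j-z_{j-1})+h+2\rho.\tag{11}$$

This is the stationarity condition of (8) with respect to $u^j$, at $p=p_{j-1}$ and $u^j=1$. The conditions for $i>j$ hold by the choice of the $u^i$. Since (8) is strictly convex, we have found its solution.

If $z_j>z_{j-1}$, then $0\le Z\le w_j$. In every case, the right side of (11) therefore lies in $(0,\bar e_j]$. Thus $y_{j-1}>y_j$, and (10) gives

$$y_{j-1}^2-y_j^2\le\frac{y_j\bar e_j}{Y}+\frac{\bar e_j^2}{4Y^2}\le\frac{\bar e_j}{1-\omega}+\frac{\bar e_j^2}{4y_m^2}.$$

This completes the induction.

In closed loop, the item takes the values $p_0,\dots,p_m$ in turn, so $z^M(M)=w_m$. The zero input has $x_N=0$, constraint values at most $\kappa$, and cost $f(p_0)<\alpha$.

*iv) Removing the degeneracies.* Add $\eta I$ to $Q$, and add the constraints $\pm\eta x\le\mathbb 1$ and $\pm\eta u\le\mathbb 1$. For $\eta>0$, the data meet the requirements of Section II.

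The terminal matrices satisfy $P(\eta)\succeq P(0)$. An optimal LQR input for $\eta=0$ is square summable because $\rho>0$, and so is its state sequence because $A$ is nilpotent. Using this input for $\eta>0$ shows that $P(\eta)\to P(0)$.

The MPC objectives therefore converge locally uniformly in $(\boldsymbol u,x)$ as $\eta\to0$, and they are uniformly strongly convex in $\boldsymbol u$. Hence their minimizers converge, and so do the first $M$ steps of the closed loop. For small $\eta$ we have $z^M(M)>v$, and the zero input is a reference plan. ∎

**Corollary 1.** Consider the barrier scheme with $M\delta^2\le1/4000$. If $E_M(\kappa,v)\le\alpha/3$, then some problem in $\mathcal P_N(\kappa,\alpha)$ has $C^1_{\rm x}x(M)>v$.

*Proof.* By (1), the barrier scheme always has

$$h\le\varepsilon g^2=2\alpha\delta^2/\omega^2.\tag{12}$$

Take $\omega=0.1$ and optimal nodes in Definition 2. The left side of (6) is at most $(2\alpha/3+\alpha/10)/0.81<\alpha$. The inequality is strict, so the last node can be moved slightly beyond $v$. ∎

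For small $\delta$, Theorem 1(b) is thus exact up to a factor of three in $\alpha$, for every size of violation.

### C. The Worst-Case Relaxation Parameter

Put $\gamma=\alpha/\varepsilon$. Let $\delta^*$ be the supremum of all $\delta\le1-\kappa$ for which the barrier scheme is safe for $\mathcal P_N(\kappa,\alpha)$.

**Theorem 3.** Fix $\kappa\in[1/3,1)$. There is a $\gamma_0$, depending only on $\kappa$, such that the following statements hold for all $N\ge2$.

(a) For every $\gamma>0$, the scheme is safe if $\delta\le(1-\kappa)\big(1+\frac{\gamma+1}M\big)^{-M}$.

(b) For $\gamma\ge\gamma_0$, it is not safe if $(1-\kappa)\big(1+\frac{\gamma}{7M}\big)^{-M}\le\delta\le1-\kappa$.

(c) As $\gamma\to\infty$, we have $\ln(1/\delta^*)=(1+o(1))\,M\ln(1+\gamma/M)$, uniformly in $N$.

In particular, $\delta^*=\Theta(\varepsilon^{N-1})$ as $\varepsilon\to0$ for fixed $N$ and $\alpha$. If $\gamma\to\infty$ and $N/\gamma\to\infty$, then $\delta^*=e^{-(1+o(1))\alpha/\varepsilon}$.

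*Proof.* In (a) we have $\delta\le(1-\kappa)/(\gamma+2)$. Hence

$$\sqrt{2\alpha/L}=\delta\sqrt{2\gamma}\le(1-\kappa)/2\le\kappa,$$

and Theorem 1(b) applies. Lemma 2 gives $E_M(\kappa,1-\delta)>\alpha$. All state constraint values therefore stay below $1-\delta$.

For (b) and (c), fix $\theta\in(0,1)$, and choose $\omega\in(0,1)$ with $\theta<(1-\omega)^2$. Put

$$c_k=k+2+\sqrt{k+8}\le6k,\qquad \delta_k=(1-\kappa)\Big(1+\frac{\theta\gamma}{c_k}\Big)^{-k},\qquad \bar m=\min\{M,\lfloor\gamma^2\rfloor\}.$$

We claim that no $\delta\in[\delta_{\bar m},1-\kappa]$ is safe once $\gamma$ exceeds a bound depending only on $\kappa$ and $\theta$.

Let $m\ge1$ be the smallest index with $\delta\ge\delta_m$. Then $m\le\bar m$, and $r:=((1-\kappa)/\delta)^{1/m}$ satisfies $c_m(r-1)\le\theta\gamma$. Use the nodes

$$w_j=1-(1-\kappa)r^{-j}\quad(j<m),\qquad w_m=1+\delta .$$

By (1), we have $e_j\le\varepsilon(r-1)+h$ for $j<m$, and $e_m\le3\varepsilon(r-1)+6\varepsilon+h$. Hence

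$$\|e\|_1+\|e\|_2\le\varepsilon c_m(r-1)+12\varepsilon+2mh\le\theta\alpha+12\alpha/\gamma+2mh .$$

For $m=1$ we take $h=0$. For $m\ge2$, minimality gives $m\delta^2\le2(m-1)\delta_{m-1}^2$. This tends to zero uniformly in $m\le\gamma^2$, because $\delta_1\le(1+\theta\gamma/6)^{-1}$ and $\delta_k\le(1+\theta\gamma/12)^{-2}$ for $k\ge2$. By (12), $mh=o(\alpha)$. Also $\psi(\kappa)=O(\alpha/\gamma)$. So (6) holds for large $\gamma$, and Theorem 2 with $v=1$ proves the claim.

For (b), take $\theta=6/7$. If $\bar m=M$, the assertion follows from $c_M\le6M$. Otherwise $\bar m=\lfloor\gamma^2\rfloor$, and for large $\gamma$

$$\bar m\ln(1+\theta\gamma/c_{\bar m})=(\theta-o(1))\gamma\ge\gamma/7\ge M\ln\big(1+\gamma/(7M)\big).$$

For (c), put $H=M\ln(1+\gamma/M)\ge\ln(1+\gamma)$. Part (a) gives $\ln(1/\delta^*)\le H+O(1)$. For the reverse inequality, it suffices to consider sequences along which $M$ is constant or tends to infinity. The first case follows from (b).

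In the second case, $c_{\bar m}/\bar m\to1$. The claim and concavity of the logarithm give

$$\ln(1/\delta^*)\ge(\theta-o(1))\,\bar m\ln(1+\gamma/\bar m).$$

The quantity $\bar m\ln(1+\gamma/\bar m)$ equals $H$ if $\bar m=M$. Otherwise it is at least $\gamma-1\ge H-1$. Now let $\theta\to1$. ∎

If we ask for the size of a violation, much shorter horizons already make (2) sharp.

**Theorem 4.** For every $\eta>0$ there is a $\delta_0>0$ with the following property. Consider the barrier scheme with any $\varepsilon>0$, $\delta\le\delta_0$ and $N\ge2\lceil\ln^2\delta\rceil+1$, and let $v\ge1$. Then some problem in $\mathcal P_N(1/2,(1+\eta)\psi(v))$ has $C^1_{\rm x}x(M)>v$. For this problem,

$$\psi(C^1_{\rm x}x(M))\ge\hat\alpha/(1+\eta).$$

*Proof.* Put $\kappa=1/2$, $\alpha=(1+\eta)\psi(v)$, $n=\lceil\ln^2\delta\rceil$ and $m=2n$. Fix $\omega\in(0,1)$ with $(1+\eta)(1-\omega)^2>1$. All estimates below are for $\delta\to0$ and are uniform in $\varepsilon$ and $v$.

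The first $n$ steps reduce the slack geometrically from $1/2$ to $\delta$, with ratio $r=(2\delta)^{-1/n}\to1$. Each Riemann term is at most $\varepsilon(r-1)$. Their sum is at most

$$(1+o(1))\,\varepsilon\ln(1/\delta)=(1+o(1))\,\psi(1-\delta).$$

The other $n$ steps divide $[1-\delta,v]$ equally. On this interval, $\psi'$ is affine and nonnegative. With $I=\psi(v)-\psi(1-\delta)$, each term is therefore at most $2I/n$, and their sum is at most $(1+2/n)I$.

By (12), $mh=o(\psi(v))$. Hence $\|e\|_1\le(1+o(1))\psi(v)$ and $\|e\|_\infty=o(\psi(v))$, so that $\|e\|_2=o(\psi(v))$. Since also $\psi(\kappa)=o(\psi(v))$, condition (6) holds. Move the last node slightly beyond $v$ and apply Theorem 2. The final assertion follows from $\hat\alpha\le\alpha$. ∎

### D. Other Smooth Penalties

One may try to do better by giving up the logarithm. For a fair comparison, the penalty should act only near the boundary. Given $\alpha$, we say that $\psi$ has *layer width* $\Delta$ if $|\psi'(s)|\le\alpha/100$ for all $s\le1-\Delta$.

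**Theorem 5.** Let $N\ge3$ and $0<\Delta\le1-\kappa$. Every penalty that satisfies Assumption 1, has layer width $\Delta$, and is safe for $\mathcal P_N(\kappa,\alpha)$ has

$$L\ge\frac{\alpha}{100\,\Delta^2}.$$

Conversely, $\psi(s)=\alpha\Delta^{-2}\max\{0,s-1+\Delta\}^2$ has layer width $\Delta$ and $L=2\alpha/\Delta^2$, and it is safe for every $N\ge2$.

*Proof.* Put $\lambda=\alpha/100$. Then $\psi(\kappa)\le\lambda$ and $\psi'(1)\le\lambda+L\Delta$. For a safe penalty, (6) must fail whenever $w_m=1$, since otherwise the last node could be moved beyond $1$.

First take $m=1$ and $h=0$, and let $\omega\to0$. This gives $\lambda+2(\lambda+L\Delta)\ge\alpha$, so $L\ge\alpha/3$.

Next take the nodes $\kappa,1-\Delta,1$ and $\omega=1/2$. Then $g<5$, $h\le5\lambda$, and $\|e\|_1\le11\lambda+L\Delta^2$. Failure of (6) gives

$$\lambda+8(11\lambda+L\Delta^2)\ge100\lambda,$$

so $L\Delta^2\ge\lambda$.

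The penalty in the converse has $\psi(v)>\alpha$ for $v>1$. It is safe by the first assertion of Theorem 1(b). ∎

By Theorem 1(a), the same hinge shape with $L=\alpha/((1-\kappa)\Delta)$ protects the state constraints of the first plan. Closing the loop thus raises the required curvature from order at most $\Delta^{-1}$ to order $\Delta^{-2}$.

The logarithm needs more. For $\delta\le\Delta\le1/2$, layer width $\Delta$ forces $\gamma\ge50/\Delta$. For fixed $N$, $\kappa\ge1/3$ and small $\Delta$, Theorem 3(b) then requires $L=\alpha/(\gamma\delta^2)$ to be at least of order $\alpha\Delta^{3-2N}$.

### E. A Single Plant

The plants of Theorem 2 change with $\varepsilon$ and $\delta$. The next result shows that this cannot be avoided.

**Theorem 6.** Fix $A,B,Q,R,C_{\rm x},C_{\rm u},N$ and $\kappa\in(0,1)$. Suppose that, without constraints, every state can be steered to zero in $N$ steps. Then there is a $c>0$ such that the barrier scheme satisfies all state and input constraints in closed loop whenever $\varepsilon\le1$, $\delta\le c\varepsilon$ and $x(0)\in\kappa\mathcal X_N$.

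The proof is in the Appendix. By Theorem 3, for $N\ge3$ and $\kappa\ge1/3$ the constant $c$ cannot be bounded below in terms of the horizon, the margin and the excess cost alone.

## V. Example and Numerical Aspects

### A. Choice of the Relaxation Parameter

To apply Theorem 3(a), compute one plan with margin $1-\kappa$ and terminal state zero, evaluate its excess cost $\alpha$, and insert $\gamma=\alpha/\varepsilon$. No iteration over $\delta$ is needed. For $\kappa=1/2$ and $\gamma=100$, the following values are safe.

| $N$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| $\delta$ | $4.9\cdot10^{-3}$ | $1.8\cdot10^{-4}$ | $1.0\cdot10^{-6}$ | $8.2\cdot10^{-11}$ |

From the same data, (2) applied to a single row requires $\psi(1)\ge\alpha$, that is, $\delta\le e^{1/2-\gamma}\approx6\cdot10^{-44}$.

### B. An Instance with Horizon Three

Let $N=3$, $\kappa=1/2$, $\alpha=1$ and $\varepsilon=10^{-4}$. By Theorem 1(a) and Lemma 2, the first optimal plan respects the state constraints for every $\delta\le4.9\cdot10^{-5}$.

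Now choose $\delta=5\cdot10^{-7}$, which is about a hundred times smaller. Take $\omega=0.1$ and the nodes $1/2$, $1-5\cdot10^{-4}$ and $1+\delta$. Then $e_1<0.1$ and $e_2<0.301$, so the left side of (6) is below $0.9$. Theorem 2 gives a plant with ten states that violates a constraint at time two. For this plant, the zero input would have kept at least half of every slack. By Theorem 3(a), no such problem exists once $\delta\le1.9\cdot10^{-8}$.

## VI. Conclusion

For state constraints in the Riccati terminal cost scheme, the worst-case closed-loop violation is governed by an upper Riemann sum with $N-1$ terms. For a fixed horizon and margin, the exponentially small relaxation parameter of [1] can be replaced by one of order $\varepsilon^{N-1}$. This order is optimal among guarantees that use only the horizon, the margin and the excess cost. Without a restriction on the horizon, the bound of [1] is asymptotically exact.

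We have not determined the corresponding thresholds for input constraints, for the other terminal costs of [1], or for plants whose dimension stays bounded as the horizon grows.

## Appendix

We prove Theorem 6. The letter $C$ denotes constants that depend only on the fixed data. Assume $\delta\le\varepsilon\le1$. Since $\mathcal X$ is bounded, $C_{\rm x}$ has full column rank, so

$$P\succeq\tfrac L2C_{\rm x}^\top C_{\rm x}\succeq I/(C\varepsilon).$$

At time zero there is a plan with slacks at least $1-\kappa$, terminal state zero, and cost at most $C$. By (4), all optimal plans along the closed loop are bounded by $C$, and $\sum_t\|x(t)\|^2\le C$.

For $\sigma\ge1$, call a plan *$\sigma$-good* if all its state and input slacks are at least $\varepsilon/\sigma$ and its terminal cost is at most $\sigma\varepsilon$. Suppose that a $\sigma$-good plan exists at $x(t)$, with slack vector $\bar s$ and terminal state $\bar x$. Let $s$ and $x_N$ belong to the optimal plan.

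Write $-G$ and $W$ for the derivatives of the slack vector and the terminal state with respect to the inputs. Put $\lambda_i=\psi'(1-s_i)+\varepsilon$ and $\nu=2Px_N$. By (1), $\lambda_i>0$ and $\lambda_is_i\le\varepsilon$. Stationarity gives $\|G^\top\lambda+W^\top\nu\|\le C$.

We use the following result of [10]: every vector in a subspace of $\mathbb R^d$ is a sum of support-minimal vectors of that subspace whose nonzero entries have the same signs as its own. Up to scaling, there are finitely many support-minimal vectors. Apply this to the graph of $(\lambda,\nu)\mapsto G^\top\lambda+W^\top\nu$, and collect the summands with zero image. This gives $(\mu,\xi)$ with

$$0\le\mu\le\lambda,\qquad G^\top\mu+W^\top\xi=0,\qquad \|\lambda-\mu\|+\|\nu-\xi\|\le C.$$

The last bound holds because each remaining summand is at most $C$ times its image in norm, and the images do not cancel. It follows that

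$$\frac\varepsilon\sigma\|\mu\|_1\le\mu^\top\bar s=\mu^\top s+\xi^\top(\bar x-x_N)\le C\varepsilon+\|\bar x\|_P^2-\|x_N\|_P^2+C\sqrt\varepsilon\,\big(\|\bar x\|_P+\|x_N\|_P\big).$$

Hence $\|\lambda\|\le C\sigma^2$ and $\|x_N\|_P^2\le C\sigma\varepsilon$.

If $\delta<\varepsilon/(C\sigma^2)$, then $\lambda_i<\varepsilon/\delta$, and (1) gives $s_i=\varepsilon/\lambda_i\ge\varepsilon/(C\sigma^2)$. In particular, the constraints hold at time $t$.

In the shifted plan, every constraint value $v$ of the appended stage satisfies $Lv^2/2\le\|x_N\|_P^2$, so $|v|\le C\delta\sqrt\sigma$. The terminal cost does not increase under the shift. Thus the shifted plan is $C\sigma^2$-good, provided $\delta/\varepsilon$ is small enough in terms of $\sigma$ and the fixed data.

At time zero there is a $(1-\kappa)^{-1}$-good plan. On a fixed ball around the origin, a plan that depends linearly on $x$ and steers it to zero is $2$-good. Since $\sum_t\|x(t)\|^2\le C$, the state lies outside this ball at most $C$ times. The map $\sigma\mapsto C\sigma^2$ is therefore iterated only a bounded number of times before we can restart from $\sigma=2$. So $\sigma$ stays bounded, and one constant $c$ works for all $t$. ∎

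## References

[1] C. Feller and C. Ebenbauer, "Relaxed logarithmic barrier function based model predictive control of linear systems," *IEEE Trans. Automat. Control* 62, 2017. arXiv:1503.03314.

[2] C. Feller and C. Ebenbauer, "A stabilizing iteration scheme for model predictive control based on relaxed barrier functions," *Automatica* 80, 2017. arXiv:1603.04605.

[3] A. G. Wills and W. P. Heath, "Barrier function based model predictive control," *Automatica* 40, 2004.

[4] J. Hauser and A. Saccon, "A barrier function method for the optimization of trajectory functionals with constraints," *Proc. IEEE Conf. Decision and Control*, 2006.

[5] R. Grandia, F. Farshidian, R. Ranftl and M. Hutter, "Feedback MPC for torque-controlled legged robots," *Proc. IEEE/RSJ IROS*, 2019. arXiv:1905.06144.

[6] M. Castroviejo-Fernandez and J. Leung, "Relaxed barrier function based model predictive control with hard input constraints," *IEEE Control Systems Letters* 9, 2927–2932, 2025.

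[7] E. C. Kerrigan and J. M. Maciejowski, "Soft constraints and exact penalty functions in model predictive control," *Proc. UKACC Int. Conf. Control*, 2000.

[8] L. M. Bregman, "The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming," *USSR Comput. Math. Math. Phys.* 7, 1967.

[9] E. Kopecká and A. Paszkiewicz, "Strange products of projections," *Israel J. Math.* 219, 2017.

[10] R. T. Rockafellar, "The elementary vectors of a subspace of $R^N$," in *Combinatorial Mathematics and Its Applications*, Univ. of North Carolina Press, 1969.
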